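\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,centernot}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\CI}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\nCI}{\centernot{\CI}}
\newcommand{\MB}{\mathit{MB}}
\newcommand{\An}{\mathit{An}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}

\title{A Short Proof of Soundness and Completeness for\\ Local Covariate Selection with Latent Variables}
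\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate adjustment recovers a causal effect from observational data only if the covariates are well chosen. For pretreatment covariates and arbitrary latent variables, \citet{li2025} showed that two independence rules, searched only within the Markov blankets of the treatment and the outcome, are sound and complete for this choice. Their proof rests on the theory of ancestral graphs and their equivalence classes. We prove the same theorem, under the same assumptions, by cutting and joining walks in the underlying directed acyclic graph. Both rules are instances of a single pattern: a variable connected to the treatment and separated from the outcome. An extremal choice moves this pattern into the Markov blankets. If the pattern never occurs, two explicit models, one with a causal effect and one without, reproduce all observed independencies and dependencies.
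\end{abstract}

\section{Introduction}

When a treatment $X$ cannot be randomized, its effect on an outcome $Y$ is commonly estimated by adjusting for covariates. With the causal graph in hand, the back-door criterion tells us which covariates will do \citep{pearl2009}. Without it, the choice has to be made from the conditional independencies of the observed variables, and latent confounders may leave the question undecided.

\citet{entner2013} treated this problem for covariates that are not affected by $X$ or $Y$. They gave one rule that certifies an adjustment set and another that certifies a zero effect, and showed that the pair is sound and complete. Their rules range over all subsets of the covariates. \citet{cheng2022} proposed a faster local search, which can miss adjustment sets. \citet{li2025} then introduced the Local Search Adjustment Sets (LSAS) algorithm, which confines the two rules to the Markov blankets of $X$ and $Y$. Their main theorem (Theorem~5 there and here) says that LSAS is still sound and complete.

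The completeness proof of \citet{li2025} passes to maximal ancestral graphs (MAGs) and partial ancestral graphs (PAGs). To handle a present effect, it uses visible edges \citep{zhang2008a} and the generalized adjustment criterion \citep{maathuis2015,perkovic2018}. To handle an absent effect, it uses unshielded colliders and discriminating paths, appealing to the complete orientation rules of \citet{zhang2008b}. Both halves also need a theorem of \citet{xie2024} on separation inside a Markov blanket. Later extensions either reduce to the existing acyclic results \citep{vicente2026} or study different rules stated on PAGs \citep{liu2026}.

None of this machinery is needed. Our contributions are as follows.
\begin{enumerate}
\item We merge the rules into one pattern, called a \emph{witness}, so that the completeness proof never has to distinguish a present effect from an absent one.
\item We show by one extremal argument that if a witness exists, then one exists inside the Markov blankets. This is the main new step.
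\item We deduce the full theorem and exhibit the two indistinguishable models explicitly. The only outside inputs are the back-door formula and the existence of faithful distributions, which translate between graphs and distributions.
\end{enumerate}

\section{Preliminaries}

\subsection{Definitions and Notations}\label{sec:def}

\textbf{Graph.} We work in a finite directed acyclic graph (DAG). We write $\Pa(V)$ for the parents of a node $V$, and $\An(\bC)$ for the ancestors of a set $\bC$, including $\bC$ itself. We abbreviate $\bC\cup\{V\}$ to $\bC+V$.

A \emph{walk} is a sequence of one or more nodes in which consecutive nodes are adjacent; nodes and edges may repeat. An interior occurrence of a node is a \emph{collider} if both of its edges on the walk point into it. A walk is \emph{$\bC$-open} if all its colliders are in $\bC$ and all its other interior occurrences are outside $\bC$. We write
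\[
A\sim_{\bC}B
\]
if some $\bC$-open walk joins $A$ and $B$. In particular, $A\sim_{\bC}A$ always holds. For distinct $A,B\notin\bC$, this is the familiar walk form of d-connection \citep{studeny1998,shachter1998}; Appendix~\ref{app:def} recalls why. We use two immediate properties.
\begin{itemize}
\item[(W1)] Subwalks of $\bC$-open walks are $\bC$-open. Hence a walk showing $A\sim_{\bC}B$ can be chosen to visit $A$ and $B$ only at its ends, and the relation does not depend on whether $A$ or $B$ belongs to $\bC$.
\item[(W2)] A $\bC$-open walk from $A$ to $B$ stays in $\An(\bC\cup\{A,B\})$, since following arrows along the walk leads to a collider or an end.
\end{itemize}

\textbf{Markov Blanket.} Let $\bW$ be the set of observed nodes. The Markov blanket of $A\in\bW$ is
\[
\MB(A)=\{B\in\bW\setminus\{A\}: B\sim_{\bW}A\}.
\]
This is the set that LSAS computes by total conditioning \citep{pellet2008}. It is also the smallest set that separates $A$ from the remaining observed nodes (Appendix~\ref{app:def}).

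\subsection{Adjustment Set}

A \emph{back-door path} from $X$ to $Y$ is a path whose first edge points into $X$. A set $\bZ$ not containing $X$ or $Y$ satisfies the \emph{back-door criterion} if it contains no descendant of $X$ and no back-door path is d-connecting given $\bZ$. Under the usual positivity condition, such a set is a valid adjustment set \citep[Theorem~3.3.2]{pearl2009}:
\begin{equation}\label{eq:adjust}
f(y\mid do(x))=\int f(y\mid x,\mathbf z)\,f(\mathbf z)\,d\mathbf z .
\end{equation}

\subsection{Problem Definition}\label{sec:problem}

The setting is that of \citet{li2025}. The data come from a structural causal model with independent errors whose DAG $\cG$ has nodes $\{X,Y\}\cup\bO\cup\mathbf U$. The covariates $\bO$ are observed and the variables $\mathbf U$ are latent. Put
\[
\bT=\bO+X,\qquad \bW=\bT+Y .
\]
We assume that $Y$ is not an ancestor of $X$ and that neither $X$ nor $Y$ is an ancestor of a node in $\bO$. We also assume the Markov and faithfulness conditions, so that for distinct $A,B\in\bW$ and $\bC\subseteq\bW$,
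\begin{equation}\label{eq:faith}
A\sim_{\bC}B\iff A\nCI B\mid\bC\setminus\{A,B\}.
\end{equation}
We say that $X$ \emph{has a causal effect} on $Y$ if it is an ancestor of $Y$. Otherwise $f(y\mid do(x))=f(y)$.

Latent variables with no observed descendant affect no observational or interventional distribution of $\bW$, and we discard them. From now on, therefore, \emph{$Y$ has no children, and $\An(\bT)$ contains neither $Y$ nor a child of $X$}.

\begin{definition}[The local rules; \citealp{li2025}]\label{def:rules}
Let $\bZ$ range over the subsets of $\MB(Y)\setminus\{X\}$, and $S$ over the nodes of $\MB(X)\setminus\{Y\}$ outside $\bZ$.
\begin{itemize}
\item[$\cR1$] applies if $S\nCI Y\mid\bZ$ and $S\CI Y\mid\bZ+X$ for some $S,\bZ$.
\item[$\cR2$] applies if (i) $X\CI Y\mid\bZ$ for some $\bZ$, or (ii) $S\nCI X\mid\bZ$ and $S\CI Y\mid\bZ$ for some $S,\bZ$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:empty}
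Clause (i) does not involve $S$, and we test it even if no $S$ is available, as do \citet{vicente2026}. \citet{li2025} place it inside the loop over $S$. The two readings differ only when $\MB(X)=\emptyset$ (Appendix~\ref{app:def}). In that case the effect is certainly zero but the loop is empty, so completeness requires the reading adopted here.
\end{remark}

\textbf{Task.} We must show that $\cR1$ certifies an effect together with an adjustment set, that $\cR2$ certifies a zero effect, and that the observed independencies cannot decide the matter when neither rule applies.

\section{Local Search Through Witnesses}

We state the results on witnesses and rules first, and then the guarantee for LSAS. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Theoretical Results}

\begin{definition}[Witness]
A \emph{witness} is a pair $(S,\bC)$ with $S\in\bT$ and $\bC\subseteq\bT$ such that
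\[
S\sim_{\bC}X\qquad\text{and}\qquad S\not\sim_{\bC}Y .
\]
It is \emph{local} if $S\in\MB(X)+X$ and $\bC\subseteq\MB(Y)\setminus\{S\}$.
\end{definition}

The definition treats $X$ like any covariate: it may serve as $S$, and it may belong to $\bC$. Taking $S=X$ gives the pattern of $\cR2$(i). Any other witness gives the pattern of $\cR2$(ii) or of $\cR1$. The next theorem says that nothing is lost by searching locally.

\begin{theorem}[Existence of a Local Witness]\label{thm:local}
In any DAG in which $Y$ has no children, if there is a witness, then there is a local witness.
\end{theorem}

Although we want a small conditioning set, the proof starts from a largest one. Maximality forces $\bC+Y$ to contain all of its observed ancestors. The members of $\bC$ that are connected to $Y$ then lie in $\MB(Y)$, and the other members can be dropped.

\begin{example}
Let $\cG$ have the edges $V_1\to V_2\to V_3\to X$, $V_4\to V_2$, $X\leftarrow U_1\to Y$ and $V_4\leftarrow U_2\to Y$, with $U_1,U_2$ latent. Then $\MB(X)=\{V_3,V_4,Y\}$ and $\MB(Y)=\{V_3,V_4,X\}$. The witness $(V_1,\emptyset)$ is not local. Moving $S$ towards $X$ does not help, since $V_2$ and $V_3$ are marginally dependent on $Y$. A witness with a largest conditioning set is $(V_3,\bO)$. Given $\bO$, the only member of $\bO$ connected to $Y$ is $V_4$, and $(V_3,\{V_4\})$ is a local witness.
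\end{example}

Next come the two soundness statements, which go back to \citet{entner2013}.

\begin{theorem}[Soundness of $\cR1$]\label{thm:r1}
If $S$ and $\bZ$ satisfy $\cR1$, then $X$ has a causal effect on $Y$ and $\bZ$ satisfies the back-door criterion.
\end{theorem}

\begin{theorem}[Soundness of $\cR2$]\label{thm:r2}
If $\cR2$ applies, then $X$ has no causal effect on $Y$.
\end{theorem}

The hypotheses concern only observed independencies. The conclusions therefore hold in every model that has those independencies and satisfies Section~\ref{sec:problem}, and in particular for every DAG with the same MAG as $\cG$.

For the remaining case, attach to $\cG$ a new latent node $L$ with the single edge $L\to X$. It lies on no path between other nodes, so \eqref{eq:faith} is unaffected. Now define two graphs:
\begin{itemize}
\item $\cG_0$ is obtained from $\cG$ by deleting all edges out of $X$ and making every parent of $X$, including $L$, a parent of $Y$;
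\item $\cG_1$ is $\cG_0$ with the edge $X\to Y$ added.
\end{itemize}
In both, $Y$ has no children and $X$ has no child other than $Y$. So both are DAGs that satisfy the ancestral assumptions of Section~\ref{sec:problem}.

\begin{theorem}[Completeness of the Rules]\label{thm:complete}
Suppose that neither $\cR1$ nor $\cR2$ applies. Then there are faithful structural causal models on $\cG_0$ and $\cG_1$ whose conditional independencies and dependencies on $\bW$ are exactly those of the true model. The effect of $X$ on $Y$ is zero in the first and nonzero in the second.
\end{theorem}

Intuitively, when there is no witness, everything connected to $X$ is already connected to $Y$. Passing the parents of $X$ on to $Y$ then changes nothing that a test could detect, and it makes the edge $X\to Y$ redundant.

\subsection{The LSAS Algorithm}

LSAS computes $\MB(X)$ and $\MB(Y)$ and runs through the choices in Definition~\ref{def:rules}. It returns a zero effect if it finds an instance of $\cR2$. Otherwise it returns the effect \eqref{eq:adjust} for a set $\bZ$ found by $\cR1$, or ``unknown'' if there is no such set.

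\begin{theorem}[Soundness and Completeness of LSAS; \citealp{li2025}]\label{thm:main}
Assume the setting of Section~\ref{sec:problem} and an oracle for conditional independence. If $\cR1$ or $\cR2$ applies, LSAS returns the correct causal effect. If neither applies, LSAS returns ``unknown'', and no procedure based on the conditional independencies and dependencies of the observed variables can determine whether $X$ has a causal effect on $Y$.
\end{theorem}

The same extremal argument gives Theorem~1 of \citet{li2025}: if an adjustment set exists, then one exists inside $\MB(Y)$. Our proof of Theorem~\ref{thm:main} does not need this fact, and we record it in Appendix~\ref{app:cor}.

\section{Limitations and Future Work}

The result concerns oracle tests and says nothing about finite samples. Completeness is relative to conditional independence, so other features of the distribution may still reveal an effect. Theorem~\ref{thm:local} needs only that $Y$ has no children, whereas the other steps also use that $X$ has no descendant in $\bO$. It would be interesting to know whether a similar extremal argument covers the rules of \citet{liu2026}, which drop the pretreatment assumption.

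\section{Conclusion}

Conditional independencies decide whether $X$ affects $Y$ exactly when a witness exists, and a witness can always be moved into the Markov blankets. Both facts follow from elementary operations on walks in a DAG.

\appendix

\section{Related Work}

\textbf{Rules for Covariate Selection.} The rules and their soundness are due to \citet{entner2013}, and the local theorem is due to \citet{li2025}. Our proofs of Theorems~\ref{thm:r1} and~\ref{thm:r2} are the known ones, rewritten for walks. That the effect is undecidable when there is no witness at all is, in substance, the global completeness theorem of \citet{entner2013}, which we reprove. As we recall their argument, it too modifies the graph near $X$ and $Y$ to pass between models with and without an effect, so we claim no novelty for that construction. To our knowledge, the unified witness and the extremal proof of Theorem~\ref{thm:local} are new.

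\citet{vicente2026} extend the guarantee for LSAS to cyclic models by transferring the acyclic results through acyclification. \citet{liu2026} allow post-treatment covariates, using rules that consult a PAG and draw $\bZ$ from $\MB(X)$.

\textbf{Tools for d-Separation.} Lemma~\ref{lem:join} below is known. Its non-ancestor conclusion is the minimal dependence rule found in \citet{claassen2011}, and we include the short proof. The idea of taking a Markov blanket relative to an ancestral set, which underlies Step~3 of the proof of Theorem~\ref{thm:local}, comes from \citet{richardson2003}.

\section{More Details of the Definitions}\label{app:def}

This appendix checks that our conventions agree with the usual ones.

\textbf{Walks and Paths.} Let $A,B\notin\bC$ be distinct. Call a walk \emph{weakly open} if its colliders are in $\An(\bC)$ and its other interior occurrences are outside $\bC$. By definition, a d-connecting path is a weakly open walk without repeated nodes. It becomes a $\bC$-open walk when we insert, at each collider outside $\bC$, a shortest directed path to $\bC$ followed by its reverse.

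Conversely, if $A\sim_{\bC}B$, take a shortest weakly open walk from $A$ to $B$. It visits $A$ and $B$ once each. Suppose that $V$ occurs twice, and cut out the part between the two occurrences. If the merged occurrence is a non-collider, so was one of the original two, and $V\notin\bC$. If it is a collider, the original walk arrived at the first occurrence along an arrow into $V$. Following arrows onward from there, we meet a collider before the second occurrence, by acyclicity, so $V\in\An(\bC)$. Either way we get a shorter weakly open walk, a contradiction. So the walk is a path.

\textbf{Markov Blanket.} Suppose that an $\MB(A)$-open walk leads to $A$ from an observed node outside $\MB(A)+A$, visiting $A$ only at its end. From its last visit to such a node onward it is $\bW$-open, which contradicts the definition of $\MB(A)$. So $\MB(A)$ separates $A$ from the remaining observed nodes. If another observed set does so and omits $B\in\bW\setminus\{A\}$, then weak union gives $A\CI B\mid\bW\setminus\{A,B\}$, so $B\notin\MB(A)$.

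\textbf{Remark~\ref{rem:empty}.} The loop over $S$ is empty only if $\MB(X)\subseteq\{Y\}$. If $\MB(X)=\{Y\}$, a shortest $\bW$-open walk from $X$ to $Y$ has no observed interior node, since such a node would belong to $\MB(X)$. This walk is $\bZ$-open for every $\bZ\subseteq\bO$, so clause (i) fails under both readings.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:local}}

We first describe how conditioning on one more node can create a connection.

\begin{lemma}\label{lem:join}
Let $A\not\sim_{\bC}B$ and $V\notin\bC$. Then $A\sim_{\bC+V}B$ if and only if $A\sim_{\bC}V$ and $V\sim_{\bC}B$. In that case $V\notin\An(\bC+B)$.
\end{lemma}

\begin{proof}
A $(\bC+V)$-open walk from $A$ to $B$ is not $\bC$-open, so it visits $V$. Its parts up to the first visit and from the last visit are $\bC$-open. Conversely, join $\bC$-open walks from $A$ to $V$ and from $V$ to $B$ that visit $V$ only at the junction. The result is not $\bC$-open, so the junction is a collider, and the result is $(\bC+V)$-open.

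Suppose also that $V\in\An(\bC+B)$, and let $\rho$ be a shortest directed path from $V$ to $\bC+B$. If $\rho$ ends at $B$, use it in place of the second walk. Otherwise insert $\rho$ and its reverse at the junction. Both operations give a $\bC$-open walk from $A$ to $B$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose a witness $(S,\bC)$ and a $\bC$-open walk $\pi$ from $S$ to $X$ so that $|\bC|$ is as large as possible and, subject to this, $\pi$ is as short as possible. By (W1) and maximality, $S\in\bC$. Put
\[
\bN=\{V\in\bC: V\sim_{\bC}Y\},
\]
so that $S\notin\bN$. We show that $(S,\bN)$ is a local witness.

\textbf{Step 1: $(S,\bN)$ is a witness.} Each collider $V$ of $\pi$ lies in $\bC$ and is joined to $X$ by a shorter $\bC$-open walk. So $(V,\bC)$ is not a witness, which means that $V\in\bN$. Hence $\pi$ is $\bN$-open. If there were an $\bN$-open walk from $S$ to $Y$, it would be $\bC$-open from its last node in $\bC\setminus\bN$ onward, contrary to the definition of $\bN$.

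\textbf{Step 2: every $V\in\bT\setminus\bC$ satisfies $S\sim_{\bC+V}Y$ and $V\notin\An(\bC+Y)$.} By maximality, no witness has conditioning set $\bC+V$. If $\pi$ avoids $V$, then $S\sim_{\bC+V}X$, and therefore $S\sim_{\bC+V}Y$. If $\pi$ visits $V$, then (W1) gives $S\sim_{\bC}V$ and $V\sim_{\bC+V}X$. The latter forces $V\sim_{\bC+V}Y$, that is, $V\sim_{\bC}Y$. In either case Lemma~\ref{lem:join} gives both assertions.

\textbf{Step 3: $(S,\bN)$ is local.} Call $\bD\subseteq\bT$ \emph{closed} if $\bT\cap\An(\bD+Y)=\bD$. For closed $\bD$,
\begin{equation}\label{eq:closed}
A\in\bD\ \text{ and }\ A\sim_{\bD}Y\quad\Longrightarrow\quad A\sim_{\bW}Y,
\end{equation}
because by (W1) and (W2) the walk can be chosen with no interior node in $\bW\setminus\bD$. Step~2 shows that $\bC$ is closed, so $\bN\subseteq\MB(Y)$.

It remains to prove $S\sim_{\bW}X$. If $\bC=\bT$, then $\pi$ avoids $Y$ by (W2), so it is $\bW$-open. Otherwise, let $V$ be the first node of $\bT\setminus\bC$ in a topological order. Then $\bC+V$ is closed, so Step~2 and \eqref{eq:closed} give $S\sim_{\bW}Y$. By maximality $(X,\bT)$ is not a witness, so $X\sim_{\bT}Y$, that is, $X\sim_{\bW}Y$. Join these two walks at $Y$. As $Y$ has no children, the junction is a collider, and $S\sim_{\bW}X$.
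\end{proof}

\subsection{Proof of Theorem~\ref{thm:r1}}

\begin{proof}
Take a $\bZ$-open walk from $S$ to $Y$. It is not $(\bZ+X)$-open, so it visits $X$. By (W2), $X$ is an ancestor of a node in $\bZ\cup\{S,Y\}$, and by the pretreatment assumption this node is $Y$.

Let $\sigma$ be the part of the walk up to its first visit to $X$. By (W2), $\sigma$ stays in $\An(\bT)$, which contains no child of $X$. So its last edge points into $X$. Suppose that some back-door path is d-connecting given $\bZ$. Turn it into a $\bZ$-open walk by inserting detours from its colliders to $\bZ$, as in Appendix~\ref{app:def}. The detours avoid $X$ because $X\notin\An(\bZ)$. Appending this walk to $\sigma$ gives a walk from $S$ to $Y$ on which $X$ occurs once, as a collider. It is $(\bZ+X)$-open, contradicting $\cR1$. Since $\bZ\subseteq\bO$ contains no descendant of $X$, the back-door criterion holds.
\end{proof}

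\subsection{Proof of Theorem~\ref{thm:r2}}

\begin{proof}
A directed path from $X$ to $Y$ would avoid $\bO$ and so be $\bZ$-open, contradicting (i). Appended to a $\bZ$-open walk from $S$ to $X$, it would make the junction a non-collider outside $\bZ$. This would give $S\sim_{\bZ}Y$, contradicting (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

We use the standard fact that every DAG carries a linear Gaussian structural causal model, with nonzero edge coefficients, whose conditional independencies are exactly its d-separations. Indeed, almost every choice of parameters will do \citep[Theorem~3.2]{spirtes2000}.

\begin{proof}
\textbf{Step 1: $\cG$ has no witness.} Otherwise Theorem~\ref{thm:local} gives a local witness $(S,\bN)$. Put $\bZ=\bN\setminus\{X\}$ and apply \eqref{eq:faith}. If $S=X$, then $\cR2$(i) holds. If $S\ne X$, then $S\nCI X\mid\bZ$ and $S\CI Y\mid\bN$. Now either $S\CI Y\mid\bZ$ and $\cR2$(ii) holds, or $S\nCI Y\mid\bZ$, in which case $\bN=\bZ+X$ and $\cR1$ holds.

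\textbf{Step 2: $\cG$, $\cG_0$ and $\cG_1$ have the same d-separations on $\bW$.} Fix $A,B\in\bT$ and $\bC\subseteq\bT$. By (W1), there are three relations to compare.

(a) \emph{The relation $A\sim_{\bC}B$.} Every added or deleted edge points into $Y$ or into a child of $X$, and these nodes are outside $\An(\bT)$. So the three graphs have the same set $\An(\bT)$ and the same edges within it. By (W2), they agree on this relation.

(b) \emph{The relation $A\sim_{\bC}Y$.} By (a), the graphs agree on whether $A\sim_{\bC}X$.

Suppose that $A\sim_{\bC}X$. Then $A\sim_{\bC}Y$ in $\cG$, because there is no witness. The same holds in $\cG_0$, and hence in $\cG_1$. Indeed, if $A=X$, use $X\leftarrow L\to Y$. If $A\neq X$, a $\bC$-open walk from $A$ to $X$ in $\cG_0$ ends with an edge $P\to X$, which we replace by $P\to Y$.

Suppose that $A\not\sim_{\bC}X$. In any of the three graphs, consider a $\bC$-open walk from $A$ to $Y$ that visits $Y$ only at its end. It avoids $X$ by (W1). Its last edge $P\to Y$ has $P\notin\Pa(X)$, since otherwise we could replace that edge by $P\to X$. So the walk uses only edges common to all three graphs.

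(c) \emph{The relation $A\sim_{\bC+Y}B$.} In each graph, a $\bC$-open walk from $A$ to $B$ avoids $Y$ by (W2), so it is also $(\bC+Y)$-open. Together with Lemma~\ref{lem:join}, this gives
\[
A\sim_{\bC+Y}B\iff A\sim_{\bC}B\ \text{ or }\ \bigl(A\sim_{\bC}Y\text{ and }B\sim_{\bC}Y\bigr).
\]
The graphs agree on the right-hand side by (a) and (b).

Two sets are d-separated exactly when their members are pairwise d-separated, so Step~2 is proved.

\textbf{Step 3: the two models.} Take faithful linear Gaussian models on $\cG_0$ and $\cG_1$. By Step~2, both have the same conditional independencies on $\bW$ as the true model. In $\cG_0$ the node $X$ has no children, so its effect is zero. In $\cG_1$ the only directed path from $X$ to $Y$ is the edge $X\to Y$, so the effect is the nonzero coefficient of that edge.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By \eqref{eq:faith}, total conditioning returns the correct Markov blankets. If $\cR2$ applies, LSAS returns a zero effect, which is correct by Theorem~\ref{thm:r2}. Otherwise, if $\cR1$ applies, it returns \eqref{eq:adjust}, which is correct by Theorem~\ref{thm:r1} whichever $\bZ$ was found. If neither applies, it returns ``unknown''. The two models of Theorem~\ref{thm:complete} then satisfy all the assumptions and answer every independence query as the true model does, yet they disagree on whether $X$ has a causal effect on $Y$.
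\end{proof}

\subsection{Adjustment Sets in the Markov Blanket}\label{app:cor}

\begin{corollary}[Theorem~1 of \citealp{li2025}]
Let $\mathcal H$ be either $\cG$ or its MAG over $\bW$. If some subset of $\bO$ blocks every path from $X$ to $Y$ in $\mathcal H$ that begins with an arrowhead at $X$, then so does some subset of $\MB(Y)\setminus\{X\}$.
\end{corollary}

In the MAG these are exactly the non-causal paths. The other conditions of the generalized adjustment criterion do not depend on which subset of $\bO$ is chosen, so the corollary covers adjustment sets in that sense too.

\begin{proof}
The m-separations of the MAG are the d-separations of $\cG$ on $\bW$ \citep{richardson2002}. Replacing each bidirected edge by a latent common parent preserves which paths are blocked. So we may assume that $\mathcal H$ is a DAG, with the same $\MB(Y)$ as $\cG$.

Delete the edges out of $X$ to obtain $\mathcal H'$. Since $X\notin\An(\bO)$, a set $\bZ\subseteq\bO$ blocks the stated paths exactly when $(X,\bZ)$ is a witness in $\mathcal H'$. Run the proof of Theorem~\ref{thm:local} in $\mathcal H'$, maximizing only over witnesses with $S=X$. The walk $\pi$ is then the single node $X$. Step~1 has no colliders to consider, and only the first case of Step~2 occurs, so no other witnesses are needed. Steps~1 and~2 and \eqref{eq:closed} give a witness $(X,\bN)$ with $X\notin\bN$ and $\bN$ inside the Markov blanket of $Y$ in $\mathcal H'$. Deleting edges creates no open walk, so that blanket is contained in $\MB(Y)$.
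\end{proof}

\end{document}
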